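# Asymptotic Normality of Interacting Contour Stochastic Gradient Langevin Dynamics with Vanishing Learning Rates and Shared Mini-Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the fluctuations of the self-adapting parameter of interacting contour stochastic gradient Langevin dynamics (ICSGLD) with learning rate $\epsilon_k\asymp k^{-\beta}$ and step size $\omega_k\asymp k^{-\alpha}$. The parameter converges to its equilibrium *if and only if* $\beta<\alpha$, and it then does so from every initial value in the parameter set. Throughout this range it is asymptotically normal around a deterministic trajectory, with covariance
$$\frac{\omega_k}{P\epsilon_k}\Sigma+\Big(1-\frac1P\Big)\omega_k\Sigma^c,$$
uniformly in the number $P$ of chains. The second term appears only when the chains share their mini-batch. This extends and corrects the main theorem of Deng et al. (2022). A vanishing learning rate changes the normalization and enlarges the gain from interaction, whereas a shared mini-batch can reverse that gain.

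## 1 Introduction

Stochastic gradient Langevin dynamics (SGLD) (Welling & Teh, 2011) scales posterior sampling to large data sets, but it crosses energy barriers slowly. Contour SGLD (Deng et al., 2020) lowers the barriers by learning a vector $\theta$ of weights for the energy levels. In ICSGLD (Deng et al., 2022), $P$ chains learn one such vector together.

The main theorem of Deng et al. (2022) and its first corollary state that
$$\omega_k^{-1/2}(\theta_k-\widehat\theta_\star)\Rightarrow\mathcal N(0,\Sigma/P)$$
for fixed $P$, $\alpha\in(1/2,1]$, a fine partition, and an initial value near the equilibrium $\widehat\theta_\star$. Their Assumption A5 requires $\epsilon_k\to0$. The chains then mix more and more slowly, and the solution of Poisson's equation grows like $1/\epsilon_k$, which their proof does not take into account. In addition, their Algorithm 1 draws one mini-batch for all chains, so the chains are not conditionally independent.

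This paper treats both effects and makes three contributions.

- **Global convergence.** In logarithmic coordinates, the noiseless mean-field system is triangular up to positive factors. This removes the local initialization and the fine partition. We also show that $\beta<\alpha$ is the exact condition for convergence.
- **Asymptotic normality.** We prove a central limit theorem for all $0\le\beta<\alpha\le1$, with independent or shared mini-batches and no restriction on $P$. For fixed $P$ the normalization is $(\epsilon_k/\omega_k)^{1/2}$. The normalization $\omega_k^{-1/2}$ fails whenever $\beta>0$.
- **Efficiency.** At equal cost, independent mini-batches give the gain $P^{1-\alpha+\beta}$ over a single chain. With a shared mini-batch, the variance reduction can stop at $P\asymp1/\epsilon_k$.

## 2 Preliminaries

### 2.1 Stochastic gradient Langevin dynamics

The target is $\pi\propto e^{-U/\tau}$ on $\mathbb R^d$. A mini-batch $\xi$ provides estimates $\widetilde U(x,\xi)$ of $U(x)$ and $G(x,\xi)$ of $\nabla U(x)$, with the usual factor $N/n$ included. SGLD moves $x$ to $x-\epsilon G(x,\xi)+\sqrt{2\tau\epsilon}\,w$, where $w$ is standard Gaussian. We write $\langle x\rangle=(1+|x|^2)^{1/2}$.

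### 2.2 Contour stochastic gradient Langevin dynamics

Fix $m\ge2$, levels $-\infty=u_0<u_1<\dots<u_m=\infty$, and constants $\zeta,\Delta u>0$. Let $\mathcal X_i=\{u_{i-1}<U\le u_i\}$, and let $J(x,\xi)$ be the index $i$ with $u_{i-1}<\widetilde U(x,\xi)\le u_i$.

We describe a positive probability vector $\theta$ by the coordinates
$$s(i)=\log\theta(i)-\log\theta(i-1),\qquad 2\le i\le m,$$
and put $s(1)=0$. Contour SGLD replaces $G$ by
$$B(s,x,\xi)=\big[1+c_\zeta\,s(J(x,\xi))\big]G(x,\xi),\qquad c_\zeta=\zeta\tau/\Delta u.\tag{1}$$
This drift is discontinuous in $x$.

Let $\varpi_{s,\epsilon}$ be the invariant law of the chain with $s$ and $\epsilon>0$ frozen. For $\epsilon=0$ set
$$\varpi_{s,0}\propto e^{-W_s/\tau},\qquad W_s(x)=\mathbb E_\xi\,\psi_s(\widetilde U(x,\xi)),$$
where $\psi_s$ is continuous, vanishes at $u_1$, and has slope $1+c_\zeta s(i)$ on $(u_{i-1},u_i)$.

Define $(\mathsf Dp)(i)=p(i)-p(i-1)$ and $\phi_i=1_{J=i}-1_{J=i-1}$ for $2\le i\le m$. The mean field is
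$$h_\epsilon(s)=\varpi_{s,\epsilon}(f),\qquad f(x)=\mathbb E_\xi\,\phi(x,\xi).\tag{2}$$
It vanishes exactly when $J$ is uniformly distributed. The same condition characterizes the equilibrium $\widehat\theta_\star$ of Deng et al. (2022).

## 3 Interacting contour stochastic gradient Langevin dynamics

### 3.1 Parallel chains and their infinite-population limit

The chains $p=1,\dots,P$ start from i.i.d. points with all moments finite, and evolve by
$$y_k^p=x_k^p-\epsilon_kB(s_k,x_k^p,\xi_k^p),\qquad x_{k+1}^p=y_k^p+\sqrt{2\tau\epsilon_k}\,w_{k+1}^p.\tag{3}$$
The Gaussian vectors are independent, and mini-batches are drawn afresh at every iteration. They are either independent across chains ($\chi=0$) or shared by all chains ($\chi=1$).

With $\hat p_k(i)=P^{-1}\sum_p1\{J(x_k^p,\xi_k^p)=i\}$, the weights are updated by
$$\theta_k(i)=\theta_{k-1}(i)\big[1+\omega_k\big(\hat p_k(i)-\theta_{k-1}\cdot\hat p_k\big)\big].\tag{4}$$
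Deng et al. (2022, Assumption A1) assume that $\theta_k$ stays in a compact set. We enforce this by clipping the coordinates of $s_k$ to a compact box $S$. Clipping does nothing if the iterates stay in $S$, and Example 2 shows that it cannot simply be omitted.

For $\omega_k\le1/2$, taking logarithms in (4) gives
$$s_k=\operatorname{clip}_S\big(s_{k-1}+\omega_k\mathsf D\hat p_k+\omega_k^2\,\mathcal R_k(s_{k-1},\hat p_k)\big),\tag{5}$$
where $\mathcal R_k$ is bounded and Lipschitz, uniformly in $k$.

The *infinite-population trajectory* $\bar s_k$ is deterministic. It starts at $s_0$ and obeys (5) with $\hat p_k$ replaced by the law $\bar p_k$ of $J(\bar x_k,\xi_k)$. Here $(\bar x_k,\bar y_k)$ is one chain (3) driven by $\bar s_k$.

### 3.2 Related works

Song et al. (2014) obtained the gain $P^{1-\alpha}$ for population stochastic approximation. Fort (2015) proved general central limit theorems under controlled Markov noise. Fort et al. (2015) proved global convergence and asymptotic normality for the Wang–Landau algorithm with Metropolis kernels. Kong & Srikant (2026) and Zhang & Xie (2026) give rates of Gaussian approximation under Markov noise. These results concern kernels whose mixing does not deteriorate with $k$.

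For several agents with independent data streams, Khodadadian et al. (2022) prove a linear speed-up in mean square. Bourguin & Spiliopoulos (2026) study time-uniform Gaussian fluctuations of particle systems around their McKean–Vlasov limit. We use the analogous centering, but our $P$ need not be large.

Decreasing Langevin steps are well understood for ergodic averages without adaptation (Lamberton & Pagès, 2002; Teh et al., 2016). The matrix $R$ and the exponent $1/3$ below have counterparts there. De Bortoli et al. (2021) prove convergence and error bounds for stochastic approximation driven by unadjusted Langevin chains. We know of no earlier proof of a central limit theorem for the adapted parameter when the Langevin step vanishes.

Several of our tools are borrowed. The Poisson correction is from Benveniste et al. (1990), and the contraction argument is from Hairer & Mattingly (2011). The decomposition into local sampling errors follows Del Moral (2004). Heat-kernel expansions of Euler schemes with discontinuous drift, and first-order bias up to a logarithm, appear in Bencheikh & Jourdain (2022).

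## 4 Convergence properties

We use the following assumptions.

**(H1)** $U\in C^1$, and $x\cdot\nabla U(x)\ge a_0|x|^2-b_0$ with $a_0>0$. Each $\mathcal X_i$ has positive Lebesgue measure, and each set $\{U=u_i\}$ is null.

**(H2)** $\mathbb E_\xi G=\nabla U$, $|G|\le M\langle x\rangle$, and $\mathbb E_\xi|\widetilde U-U|^2\le\sigma^2\langle x\rangle^4$. Either $\sigma=0$, or $\widetilde U(\cdot,\xi)\in C^1$ and $G=\nabla_x\widetilde U$.

**(H3)** $1+c_\zeta s(m)>0$ on $S$, and the point $s^\circ$ of Lemma 1(a) is interior to $S$.

**(H4)** The sequences $\omega_k\sim\omega_*k^{-\alpha}$ and $\epsilon_k\sim\epsilon_*k^{-\beta}$ are positive and non-increasing, with $0<\alpha\le1$ and $0\le\beta\le1$. Their consecutive ratios are $1+O(1/k)$. Also $\omega_k\le1/2$, $\epsilon_{k+1}\ge\epsilon_k/2$, and $\epsilon_k$ is constant if $\beta=0$.

For a finite data set, the bound on $G$ follows from Assumptions A2 and A4 of Deng et al. (2022). As in that paper, the energy noise and the learning rate must be small. All results below hold for $\sigma\le\bar\sigma$ and $\epsilon_0\le\bar\epsilon$. These positive thresholds depend only on $U$, the partition, $\tau,c_\zeta,M,S,\alpha$ and $\beta$.

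We write $\rho=\alpha-\beta$ and $\epsilon_\infty=\lim\epsilon_k$.

### 4.1 Global stability for the non-linear mean-field system

Let $h^\circ$ be the field $h_0$ for exact energies, defined on $\{1+c_\zeta s(m)>0\}$.

**Lemma 1 (Global stability).**
*(a) Under (H1), $h^\circ$ has exactly one zero $s^\circ$.*

*(b) Under (H1)–(H3), there are $\lambda_0>0$ and a diagonal inner product such that, for $0\le\epsilon\le\bar\epsilon$, the field $h_\epsilon$ has a zero $s^\epsilon$ in the interior of $S$ and*
$$\langle h_\epsilon(s),s-s^\epsilon\rangle_*\le-\lambda_0|s-s^\epsilon|_*^2\qquad\text{for all }s\in S.\tag{6}$$
*As $\epsilon\to0$, we have $s^\epsilon\to s^0$, $h_\epsilon\to h_0$ uniformly, and $h_\epsilon'\to h_0'$ locally uniformly in the interior of $S$.*

Set $s_\star=s^{\epsilon_\infty}$ and $A=h'_{\epsilon_\infty}(s_\star)$. By (6), $A$ is stable, meaning that its eigenvalues have negative real parts.

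**Lemma 2 (Exact condition for convergence).** *Assume (H1)–(H4) and let $s_0\in S$.*

*(a) If $\beta<\alpha$, then $\bar s_k\to s_\star$, and $s_k\to s_\star$ almost surely for every $P$. The convergence in probability is uniform in $P$.*

*(b) If $\beta\ge\alpha$ and $P$ is fixed, then $s_k$ does not converge in probability to any interior point of $S$.*

### 4.2 Asymptotic normality

Two matrices describe the noise. If $\beta>0$, put $\varpi=\varpi_{s_\star,0}$ and let $F_\star$ solve $\tau\Delta F_\star-\nabla F_\star\nabla W_{s_\star}=-f$ in the sense of Lemma 5. Here $\nabla F_\star$ is the Jacobian matrix. Define
$$R=2\tau\,\varpi(\nabla F_\star\nabla F_\star^\top),\qquad R^c=\operatorname{Cov}_\xi\Big(\int\big[\phi(x,\xi)-\nabla F_\star(x)B(s_\star,x,\xi)\big]\varpi(dx)\Big).\tag{7}$$

If $\beta=0$, take a stationary pair of chains frozen at $s_\star$ that share their mini-batches. Let $Z_n,Z_n'$ be their sums of $\phi$ over $n$ steps. Define $R=\epsilon_\infty\lim n^{-1}\operatorname{Cov}(Z_n)$ and $R^c=\lim n^{-1}\operatorname{Cov}(Z_n,Z_n')$.

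Put $\varkappa=\lim1/(k\omega_k)$, which is zero unless $\alpha=1$. Let $\Sigma$ and $\Sigma^c$ solve
$$A\Sigma+\Sigma A^\top+\varkappa\rho\Sigma=-R,\qquad A\Sigma^c+\Sigma^cA^\top+\varkappa\alpha\Sigma^c=-R^c.\tag{8}$$
The second equation is needed only when $\chi=1$. Finally, set
$$C_k=\frac{\omega_k}{P\epsilon_k}\Sigma+\chi\Big(1-\frac1P\Big)\omega_k\Sigma^c,\qquad v_k=\frac{\omega_k}{P\epsilon_k}+\chi\omega_k.\tag{9}$$

**Theorem 1 (Asymptotic normality).** *Assume (H1)–(H4) and $\beta<\alpha$. If $\alpha=1$, assume also that $A+\frac12\varkappa(\rho+\chi\beta)I$ is stable. Then $\Sigma$ is positive definite and, for every $s_0\in S$,*
$$\lim_{k\to\infty}\ \sup_{P\ge1}\ d_{\rm BL}\Big(\operatorname{Law}\Big(\frac{s_k-\bar s_k}{\sqrt{v_k}}\Big),\ \mathcal N\Big(0,\frac{C_k}{v_k}\Big)\Big)=0,$$
*where $d_{\rm BL}$ is the bounded Lipschitz distance.*

For fixed $P$, the center can be moved to the equilibrium when the discretization bias is small enough.

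**Corollary 1 (Centering at the equilibrium).** *In the setting of Theorem 1, fix $P$. Suppose that $\beta=0$, or that $\beta>\alpha/3$ and $\nabla_x\widetilde U(\cdot,\xi)$ is Lipschitz uniformly in $\xi$. Then*
$$\sqrt{P\epsilon_k/\omega_k}\,(s_k-s_\star)\Rightarrow\mathcal N\big(0,\ \Sigma+\chi(P-1)\epsilon_\infty\Sigma^c\big).$$

By Lemma 2 and the delta method, both results hold for $\theta_k$. Each covariance $C$ becomes $\mathsf KC\mathsf K^\top$, where $\mathsf K=\partial\theta/\partial s$ at $s_\star$.

The case $\beta=\chi=0$ gives the conclusion of Deng et al. (2022), now from every initial value and for every partition satisfying (H1). If $\beta>0$ and $P$ is fixed, positivity of $\Sigma$ implies that $\omega_k^{-1/2}|\theta_k-c_k|\to\infty$ in probability for every deterministic centering $c_k$.

### 4.3 When interacting parallel chains are more efficient

A single chain run for $kP$ iterations has asymptotic covariance $(\omega_{kP}/\epsilon_{kP})\Sigma$. Comparing this with (9) gives the following.

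**Corollary 2 (Efficiency).** *In the setting of Theorem 1, the ratio of the single-chain asymptotic variance to that of ICSGLD is, uniformly in $P$,*
$$\frac{(\omega_{kP}/\epsilon_{kP})\operatorname{tr}\Sigma}{\operatorname{tr}C_k}\sim\frac{P^{1-\alpha+\beta}}{1+\chi(P-1)\epsilon_k\operatorname{tr}\Sigma^c/\operatorname{tr}\Sigma}.$$

If the mini-batch is shared and $R^c\ne0$, adding chains beyond order $1/\epsilon_k$ no longer lowers the order of the variance. The single chain is more efficient once $P\gg\epsilon_k^{-1/\rho}$.

## 5 Examples

**Example 1 (The shared term can be nonzero).** Take $m=2$ and $\widetilde U=u_1+(1+\xi)(U-u_1)$, where $\xi=\pm t$ with equal probabilities and $t>0$ is small. Then $J$ is exact and $B=(1+\xi)\nabla W_s$ almost everywhere. At $s_\star$, identity (16) below gives
$$\varpi(\nabla F_\star\nabla W)=\tau^{-1}\varpi(fW)=\tau^{-1}\varpi(|W|).$$
Hence $R^c=t^2\tau^{-2}\varpi(|W|)^2>0$ when $\beta>0$.

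By Lemma 5 and the formula for $R^c$ in Section C.2, positivity persists for small constant learning rates. With such a rate and a shared mini-batch, ICSGLD is less efficient than one chain for every sufficiently large fixed $P$.

**Example 2 (Compactness must be enforced).** Take $d=P=1$, $m=2$, $U=x^2/2$, exact estimates, a constant $\epsilon$, and no clipping. Each step in $\mathcal X_2$ raises $s(2)$ by at least $\omega_k/2$. So, with positive probability, at some time $K$ we have $x_K\in\mathcal X_2$ and $\epsilon(1+c_\zeta s_K(2))\ge4$.

With positive conditional probability, $\sqrt{2\tau\epsilon}|w_{K+j+1}|\le2^j|x_K|$ for all $j\ge0$. Induction then gives $|x_{K+j}|\ge2^j|x_K|$, and $s_k(2)\to\infty$.

## 6 Conclusion

For polynomial schedules, the weights of ICSGLD converge exactly when $\omega_k/\epsilon_k\to0$, and their fluctuations are then Gaussian with covariance (9). The formula favors giving each chain its own mini-batch. We have not made $\bar\sigma$ and $\bar\epsilon$ explicit, and we give no rate for the Gaussian approximation.

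---

# Supplementary material

Section A develops kernel estimates that are uniform in the learning rate. Section B proves Lemmas 1 and 2. Section C proves Theorem 1 and Corollary 1.

## A Preliminaries

### A.1 Transition kernels

For large $|x|$ we have $U(x)-u_{m-1}\ge c\langle x\rangle^2$, so $\mathbb P(J\ne m)\le C\sigma^2$ by Chebyshev's inequality. Thus, for small $\bar\sigma$ and all $s\in S$,
$$|B|+|\partial_sB|\le C\langle x\rangle,\qquad x\cdot\mathbb E_\xi B\ge c|x|^2-C,\qquad \mathbb E_\xi B=\nabla W_s\ \text{ a.e.}\tag{10}$$
The last identity is the chain rule, in either case of (H2). In particular, $W_s\ge c|x|^2-C$.

For a fixed mini-batch model, this section uses only (10) and the fact that $B$ is affine in $s$. It therefore also applies on $\mathbb R^{2d}$ to a pair of chains sharing their mini-batches, with potential $W_s(x)+W_s(x')$.

Let $\|g\|_r=\sup|g|/\langle\cdot\rangle^r$ and $\|g\|_{r,\epsilon}=\|g\|_r+\sqrt\epsilon\|\nabla g\|_{r+1}$. Put $q=40/\rho$ if $\rho>0$, and $q=40$ otherwise. Only weights $2\le r\le10q$ are needed, and $\bar\epsilon\le1/3$ is chosen small enough for all of them. Constants in this section do not depend on $s$, the learning rates, or the mini-batch model.

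Define
$$H_tg(y)=\mathbb Eg(y+\sqrt{2\tau t}\,w),\qquad T_{s,\epsilon}g(x)=\mathbb Eg(x-\epsilon B(s,x,\xi)).$$
Differentiating the Gaussian density and using the mean value theorem give, for $t\le2$ and $j\le3$,
$$\|\nabla^jH_tg\|_r\le Ct^{-j/2}\|g\|_r,\qquad\|(T_{s,\epsilon}-I)g\|_{r+1}\le C\epsilon\|\nabla g\|_r.\tag{11}$$

**Lemma 3 (Mixing and smoothing).** *Let $s_j\in S$ be deterministic and $\epsilon_{j-1}/2\le\epsilon_j\le\epsilon_{j-1}\le\bar\epsilon$. Put $Q_j=H_{\epsilon_{j-1}}T_{s_j,\epsilon_j}$, $K=Q_1\cdots Q_n$ and $t=\epsilon_0+\dots+\epsilon_{n-1}$. For $\|g\|_r\le1$:*

1. $Q_j\langle\cdot\rangle^r\le(1-c\epsilon_{j-1})\langle\cdot\rangle^r+C\epsilon_{j-1}$;
2. $\|Kg-Kg(0)\|_r\le Ce^{-ct}$;
3. $\|\nabla Kg\|_{r+1}\le Ct^{-1/2}e^{-ct}$.

*Proof.* Write $V=\langle\cdot\rangle^r$ and $T_j=T_{s_j,\epsilon_j}$.

*Part 1.* Taylor's formula and (10) give $T_jV\le(1-c\epsilon_j)V+C\epsilon_j$ and $H_\epsilon V\le V+C\epsilon\langle\cdot\rangle^{r-2}$. Combine the two.

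*Part 2.* First let $t\in[1,2]$, so that $KV\le\lambda V+b$ with fixed $\lambda<1$ and $b$. Consider starting points with $\bar V:=V(y)+V(y')\le4b/(1-\lambda)$.

From either point, let $\mathbb P$ be the law of $(x_j,\xi_j)_{1\le j\le n}$, and let $\mathbb P^0$ be its law with the drift removed. The relative entropy of $\mathbb P^0$ with respect to $\mathbb P$ is $\sum_j\epsilon_j\mathbb E^0|B|^2/(4\tau)\le C$. By data processing, every event $E$ satisfies
$$\mathbb P(E)\ge\exp\big(-(C+\log2)/\mathbb P^0(E)\big).\tag{12}$$

Given a Borel set, either it or its complement fills at least half of the unit ball. That set contains $x_n$ with $\mathbb P^0$-probability bounded below, from both starting points. By (12), the same holds under $\mathbb P$. Thus $K(y,\cdot)$ and $K(y',\cdot)$ have total variation distance at most $1-\kappa$, for a fixed $\kappa>0$.

Use the distance $1_{y\ne y'}(2+\varsigma\bar V)$ with $\varsigma=\kappa/(2b)$. After a maximal coupling, its expectation is at most $2-\kappa+\varsigma\lambda\bar V$ for the pairs above. For all other pairs it is at most $2+\varsigma(1+\lambda)\bar V/2$. So $K$ contracts the associated Lipschitz seminorm by a fixed factor, and this seminorm is equivalent to $\|g-g(0)\|_r$. For general $t$, split the product into groups of duration in $[1,2]$ and one shorter group.

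*Part 3.* By part 2, it suffices to treat $t\le2$. Put $g_i=Q_i\cdots Q_ng$, $g_{n+1}=g$, and $t_{ij}=\epsilon_{i-1}+\dots+\epsilon_{j-1}$. Induction on $j\ge i$ gives
$$g_i=H_{t_{ij}}T_jg_{j+1}+\sum_{l=i}^{j-1}H_{t_{il}}(T_l-I)g_{l+1}.$$
Let $Z=\max_it_{in}^{1/2}\|\nabla g_i\|_{r+1}$, which is finite by (11).

Given $y$, $i$ and $\vartheta\le1/2$, take the first $j$ with $t_{ij}\ge t':=\vartheta^2t_{in}\langle y\rangle^{-2}$. Then $t_{l+1,n}\ge t_{in}/2$ for $l<j$, and $\sum_{i\le l<j}\epsilon_lt_{il}^{-1/2}\le2\sqrt{t'}$. By (11),
$$|\nabla g_i(y)|\le C(t')^{-1/2}\langle y\rangle^r+C\sqrt{t'}\,Zt_{in}^{-1/2}\langle y\rangle^{r+2}.$$
Hence $Z\le C/\vartheta+C\vartheta Z$. A small $\vartheta$ gives $Z\le C$. ∎

### A.2 Poisson's equation

By Lemma 3, $Q=H_\epsilon T_{s,\epsilon}$ has a unique invariant law. Its image under $H_\epsilon$ is $\varpi_{s,\epsilon}$, whose moments of the orders above are uniformly bounded. The function
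$$F=F_{s,\epsilon}[g]:=\epsilon\sum_{n\ge0}\big(Q^nH_\epsilon g-Q^nH_\epsilon g(0)\big)$$
solves
$$F-QF=\epsilon\big(H_\epsilon g-\varpi_{s,\epsilon}(g)\big).\tag{13}$$
Equivalently,
$$F-H_\epsilon F=\epsilon H_\epsilon\tilde g,\qquad\tilde g=\epsilon^{-1}(T_{s,\epsilon}-I)F+g-\varpi_{s,\epsilon}(g).\tag{14}$$

**Lemma 4 (Regularity).** *Let $\|g\|_r\le1$.*

*(a) We have $\|F\|_r+\|\nabla F\|_{r+1}\le C$ and $\|\nabla^2F\|_{r+2}\le C\log(1/\epsilon)$. On bounded sets, $\nabla F$ is $\frac12$-Hölder uniformly in $\epsilon$.*

*(b) Let $|s'-s|\le\iota\le1$ and $\epsilon\le\epsilon',\epsilon''\le\min\{(1+\iota)\epsilon,\bar\epsilon\}$. Define $\mathsf r$ by*
$$\epsilon\,\mathsf r=H_{\epsilon''}T_{s',\epsilon'}F-F+\epsilon\big(H_{\epsilon''}g-\varpi_{s,\epsilon}(g)\big).$$
*Then $\|\mathsf r\|_{r+2,\epsilon}+\|F-F_{s',\epsilon'}[g]\|_{r+2,\epsilon}\le C\iota\log(1/\epsilon)$.*

*(c) We have $|\varpi_{s',\epsilon}(g)-\varpi_{s,\epsilon}(g)|\le C|s'-s|$. For $g=f$, put*
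$$a(x,\xi)=-\nabla F(x-\epsilon B(s,x,\xi))\,\partial_sB(x,\xi).$$
*Then $h'_\epsilon(s)=\varpi_{s,\epsilon}(\mathbb E_\xi a)$, and*
$$|h_\epsilon(s')-h_\epsilon(s)-h'_\epsilon(s)(s'-s)|\le C|s'-s|^2.\tag{15}$$

*Proof.* (a) Summing Lemma 3 gives the first bound, and then $\|\tilde g\|_{r+2}\le C$. Iterating (14) $n=\lceil1/\epsilon\rceil$ times gives
$$F=H_{n\epsilon}F+\epsilon\sum_{j=1}^nH_{j\epsilon}\tilde g.$$
The Hessian bound follows from (11). By interpolation in (11), the local $\frac12$-Hölder seminorm of $\nabla H_t\tilde g$ is $O(t^{-3/4})$, which is integrable at zero.

(b) Subtracting (13) gives
$$\epsilon\,\mathsf r=H_{\epsilon''}(T_{s',\epsilon'}-T_{s,\epsilon})F+\tau\int_\epsilon^{\epsilon''}\big(\epsilon\Delta H_t\tilde g+H_t\Delta F\big)\,dt.$$
Since $\|(T_{s',\epsilon'}-T_{s,\epsilon})F\|_{r+2}\le C\iota\epsilon$, part (a) and (11) bound $\mathsf r$ and its gradient.

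Now take $\epsilon''=\epsilon'$ and $Q'=H_{\epsilon'}T_{s',\epsilon'}$. Up to an additive constant,
$$(I-Q')(F-F_{s',\epsilon'}[g])=-\epsilon\,\mathsf r-(\epsilon'-\epsilon)H_{\epsilon'}g.$$
Apply the powers of $Q'$, subtract the values at $0$, and sum using Lemma 3.

(c) Integrating (13) against the invariant law of $H_\epsilon T_{s',\epsilon}$ gives
$$\varpi_{s',\epsilon}(g)-\varpi_{s,\epsilon}(g)=\varpi_{s',\epsilon}\big(\epsilon^{-1}(T_{s',\epsilon}-T_{s,\epsilon})F\big).$$
This proves the Lipschitz bound. For $g=f$ take $r=2$. The integrand is then $(\mathbb E_\xi a)(s'-s)+O(|s'-s|^2\langle x\rangle^6)$, with $|a|\le C\langle x\rangle^4$. Apply the Lipschitz bound to $\mathbb E_\xi a$. ∎

### A.3 Vanishing learning rates

**Lemma 5.** *Let $s_n\to s$, $\epsilon_n\to0$, and $g_n\to g$ a.e. with $\|g_n\|_r\le1$. Let the mini-batch model be fixed, or vary with $\sigma_n\to0$. Put $\varpi=\varpi_{s,0}$, computed with exact energies in the second case.*

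*Then $\varpi_{s_n,\epsilon_n}(g_n)\to\varpi(g)$ and $F_{s_n,\epsilon_n}[g_n]\to F$ in $C^1_{\rm loc}$. The limit is the unique $C^1$ function with $F(0)=0$ and polynomially bounded gradient such that*
$$\tau\,\varpi(\nabla F\nabla\varphi)=\varpi\big(\varphi\,(g-\varpi(g))\big)\tag{16}$$
*for every locally Lipschitz $\varphi$ with polynomially bounded gradient.*

*Proof.* The mean drifts converge to $\nabla W_s$ a.e. When $\sigma_n\to0$, this is because $J$ converges in probability to the exact index outside the null sets $\{U=u_i\}$.

By Lemma 4(a), every subsequence has a further subsequence along which the solutions converge in $C^1_{\rm loc}$ to some $F$, and $\varpi_{s_n,\epsilon_n}(g_n)$ converges to some $\bar g$. Then $\tilde g_n\to-\nabla F\nabla W_s+g-\bar g$ a.e., under a polynomial bound. Testing (14) against $\varphi\in C_c^\infty$ and passing to the limit gives
$$\int\big(\tau\nabla F\nabla\varphi+\varphi\nabla F\nabla W_s\big)\,dx=\int\varphi\,(g-\bar g)\,dx.$$
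By mollification and cutoff, we may replace $\varphi$ by $\varphi e^{-W_s/\tau}$, with $\varphi$ as in the statement. Taking $\varphi=1$ gives $\bar g=\varpi(g)$, and (16) follows. Testing with the difference of two solutions proves uniqueness, so the whole sequence converges. ∎

## B Stability and convergence analysis

### B.1 Proof of Lemma 1

For $i\ge2$ and $i\le m-1$ respectively, define
$$L_i^-(t)=\int_{\mathcal X_i}e^{-(1+c_\zeta t)(U-u_{i-1})/\tau}dx,\qquad L_i^+(t)=\int_{\mathcal X_i}e^{(1+c_\zeta t)(u_i-U)/\tau}dx.$$
Continuity of $\psi_s$ at $u_{i-1}$ gives
$$h_i^\circ(s)=\frac{e^{-\psi_s(u_{i-1})/\tau}}{\int e^{-\psi_s(U)/\tau}dx}\Big[L_i^-(s(i))-L_{i-1}^+(s(i-1))\Big].\tag{17}$$
Each $L_i^-$ has a strictly negative derivative. For $i<m$, it maps $\mathbb R$ onto $(0,\infty)$. Since $\mathcal X_m$ has infinite measure, $L_m^-$ maps $(-1/c_\zeta,\infty)$ onto $(0,\infty)$. Thus $h^\circ=0$ determines $s^\circ(2),\dots,s^\circ(m)$ successively, which proves (a).

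Put $z=s-s^\circ$. By (17) and the mean value theorem,
$$h_i^\circ(s)=-a_i(s)z(i)+b_i(s)z(i-1),$$
with $a_i\ge\underline a>0$ and $|b_i|\le\bar b$ on $S$. For $|z|_*^2=\sum_i\vartheta^{2i}z(i)^2$, we obtain
$$\langle h^\circ(s),z\rangle_*\le-(\underline a-\bar b\vartheta)|z|_*^2.$$
Choose $\vartheta>0$ so that $3\lambda_0:=\underline a-\bar b\vartheta>0$.

Lemma 5 shows that $h_\epsilon\to h_0$ uniformly as $\epsilon\to0$. It also shows that $h_\epsilon\to h^\circ$ uniformly as $(\epsilon,\sigma)\to0$, over all models satisfying (H2). Two functions obeying (15) satisfy
$$|h'-\tilde h'|\le C\big(t^{-1}\sup|h-\tilde h|+t\big)$$
at distance at least $t$ from $\partial S$. Hence the derivatives converge locally uniformly too, and the limits obey (15).

Fix a closed $|\cdot|_*$-ball around $s^\circ$, interior to $S$, on which $(h^\circ)'\le-2\lambda_0$ as a quadratic form for $\langle\cdot,\cdot\rangle_*$. For small $\epsilon$ and $\sigma$, we have $h'_\epsilon\le-\lambda_0$ there. On any given smaller concentric sphere, $h_\epsilon$ points inward once $\epsilon$ and $\sigma$ are small. Brouwer's theorem gives a zero $s^\epsilon$, which tends to $s^\circ$ as $(\epsilon,\sigma)\to0$.

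Inside the ball, (6) follows by integrating along segments. Outside it, (6) follows from uniform convergence and the bound with $3\lambda_0$. Finally, (6) at $s=s^0$ gives $s^\epsilon\to s^0$. ∎

### B.2 Averaging over blocks

From now on, constants may depend on the model, the initial law and the schedules, but never on $P$. Let $\mathcal F_j$ be generated by all variables with index at most $j$.

Replacing $s_j$ by $s_{j-1}$ moves $y_j^p$ by $O(\epsilon_j\omega_j\langle x_j^p\rangle)$. Lemma 3 therefore gives
$$\mathbb E\langle y_j^p\rangle^r\le(1+C\epsilon_j\omega_j)\big[(1-c\epsilon_{j-1})\mathbb E\langle y_{j-1}^p\rangle^r+C\epsilon_{j-1}\big].$$
Since $\omega_j\to0$, the moments of $x_j^p$ and $y_j^p$ up to order $10q$ are bounded.

Assume $\rho>0$. Starting from a large fixed index, divide time into consecutive blocks $(k,l]$ of length $n=\lceil k^{\beta+\rho/3}\rceil$. Within a block write
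$$\epsilon=\epsilon_l,\qquad\ell=n\omega_l\asymp k^{-2\rho/3}.$$
Then $n\epsilon\asymp k^{\rho/3}$ and $n/k=(\varkappa+o(1))\ell$, and the sum of $\ell$ over all blocks diverges. Within a block, $s_j$ and $\bar s_j$ vary by $O(\ell)$, and both schedules vary by factors $1+O(\ell)$.

Consider one chain and a deterministic function $\varphi(x,\xi)$. Put $g=\mathbb E_\xi\varphi$. Let $s,s'_j\in S$ be $\mathcal F_k$-measurable with $|s'_j-s|\le C\ell$. Set $F=F_{s,\epsilon}[g]$ and $\tilde y_j=x_j-\epsilon_jB(s'_j,x_j,\xi_j)$. Let $d_j$ be $\varphi(x_j,\xi_j)+\epsilon^{-1}F(\tilde y_j)$ minus its conditional mean given $\mathcal F_{j-1}$. Then
$$\varphi(x_j,\xi_j)-\varpi_{s,\epsilon}(g)=d_j+\frac{F(y_{j-1})-F(y_j)}\epsilon+\frac{F(y_j)-F(\tilde y_j)}\epsilon+\mathsf r_j(y_{j-1}),\tag{18}$$
where $\mathsf r_j$ is the function in Lemma 4(b) for $(s'_j,\epsilon_j,\epsilon_{j-1})$. In particular, $\|\mathsf r_j\|_{r+2,\epsilon}\le C\|g\|_r\,\ell\log k$.

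**Lemma 6.** *If $|\varphi|\le\langle x\rangle^8$, then*
$$\Big\|\frac1n\sum_{j=k+1}^l\varphi(x_j,\xi_j)-\varpi_{s_k,\epsilon}(g)\Big\|_{L^q}\le Ck^{-\rho/6}.\tag{19}$$
*The bound also holds for the average over chains, for a pair of chains sharing mini-batches, and for the chain driven by $\bar s$.*

*Proof.* Use (18) with $s=s'_j=s_k$. Lemma 4(a) gives $\|d_j\|_{L^q}\le C\epsilon^{-1/2}$. The second term telescopes, and the last two are $O(\ell\log k)$ in $L^q$. By Burkholder's inequality, the left side of (19) is at most
$$C\big[(n\epsilon)^{-1/2}+(n\epsilon)^{-1}+\ell\log k\big].$$
Minkowski's inequality handles the average over chains, and the other two cases have the same proof. ∎

We will use the following observation twice. Put $\delta=\rho/20$, so that $q\delta=2$. If $\|X_j\|_{L^q}\le Cb_j$ for all $j$, then Markov's inequality gives
$$\mathbb P\big(|X_j|\le\Lambda(j+1)^\delta b_j\text{ for all }j\big)\ge1-C\Lambda^{-q}.\tag{20}$$

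### B.3 Proof of Lemma 2

(a) Clipping is non-expansive in a diagonal norm. Expanding the square in (5) and summing over a block gives
$$|s_l-s_\star|_*^2\le|s_k-s_\star|_*^2+2\ell\Big\langle s_k-s_\star,\frac1n\sum_{j=k+1}^l\mathsf D\hat p_j\Big\rangle_*+C\ell^2.$$
By (19), (20) and Lemma 1, with probability at least $1-C\Lambda^{-q}$ the average equals $h_{\epsilon_\infty}(s_k)+o(1)$. The error has a deterministic bound that does not depend on $P$. By (6),
$$|s_l-s_\star|_*^2\le(1-2\lambda_0\ell)|s_k-s_\star|_*^2+o(\ell).$$
So $s_j\to s_\star$ on this event, uniformly over the event and in $P$. Now let $\Lambda\to\infty$. For $\bar s$, take expectations in (19) and use the same recursion.

(b) Fix a closed ball in $\{U<u_1\}$. For small $\bar\sigma$, we have $\mathbb P(J\ne1)\le1/8$ on it. Given a small $t>0$ and a large $k$, choose $k<k'<l$ with
$$\sum_{k\le j<k'}\epsilon_j\in[1,2],\qquad\sum_{k'<j\le l}\omega_j\in[t,2t].$$
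Since $\epsilon_j\le C\omega_j$, we have $\sum_{k\le j<l}\epsilon_j\le C$. Let $E$ be the event
$$\sum_{k'<j\le l}\omega_j(1-\hat p_j(1))\le\frac14\sum_{k'<j\le l}\omega_j.$$

With probability at least $1/2$, all $y_k^p$ lie in a fixed bounded set, which may depend on $P$. Condition on such a state. Without drift, the chains are sampled Brownian motions, so they all stay in the ball during $(k',l]$ with probability bounded below. Given this, $E$ has probability at least $1/2$ by Markov's inequality.

The entropy bound (12) applies to the whole system, because $s_j$ is a function of the path of $(x,\xi)$. Hence $\mathbb P(E)\ge c_P>0$ for all large $k$.

Suppose that $s_k$ converged in probability to an interior point. For small $t$, there would be no clipping during $(k',l]$, with probability tending to one. On $E$, (5) would then give $s_l(2)-s_{k'}(2)\le-t/2+o(1)$, a contradiction. ∎

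## C Gaussian approximation

In (9), replace the schedules by their equivalent power laws. This changes $v_k$ and $C_k$ by $o(v_k)$, uniformly in $P$. Put $\nu_k=(P^{-1}+\chi\epsilon_k)^{1/2}$. Then
$$v_k\asymp k^{-\rho}\nu_k^2,\qquad\ell\nu_k\le Ck^{-\rho/6}\sqrt{v_k}.\tag{21}$$
Also $v_k/v_l\le(l/k)^{\rho+\chi\beta}$. By the stability hypothesis and Lyapunov's theorem, there is a norm $|\cdot|_A$ in which
$$\sqrt{v_k/v_l}\,\|I+\ell A\|_A\le1-c\ell\tag{22}$$
for all blocks, provided the first block starts late enough.

Let $\bar\mu_j$ be the law of $\bar y_j$, and define
$$e_j=s_j-\bar s_j,\qquad\eta_j=\frac1P\sum_p\delta_{y_j^p}-\bar\mu_j,\qquad V_j=\frac1P\sum_p\langle x_j^p\rangle^6.$$
Throughout this section, $\tilde y_j^p=x_j^p-\epsilon_jB(\bar s_j,x_j^p,\xi_j^p)$ and $Q_j=H_{\epsilon_{j-1}}T_{\bar s_j,\epsilon_j}$.

### C.1 Preliminary: propagation of sampling errors

We have $\eta_j(g)=\eta_{j-1}(Q_jg)+M_j(g)+N_j(g)$, where
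$$M_j(g)=\frac1P\sum_p\big[g(\tilde y_j^p)-Q_jg(y_{j-1}^p)\big],\qquad N_j(g)=\frac1P\sum_p\big[g(y_j^p)-g(\tilde y_j^p)\big].$$
The first is a martingale difference. They satisfy
$$\|M_j(g)\|_{L^q}\le C\sqrt{\epsilon_j}\,\nu_j\|\nabla g\|_5,\qquad|N_j(g)|\le C\epsilon_jV_j|e_j|\,\|\nabla g\|_5.\tag{23}$$
The second bound is the mean value theorem. For the first, split $g(\tilde y_j^p)$ into $g(x_j^p)$ and $g(\tilde y_j^p)-g(x_j^p)$. After centering, the former terms are conditionally independent and of order $\sqrt{\epsilon_j}$ in $L^q$. The latter are of order $\epsilon_j$, and are conditionally independent if $\chi=0$. Apply Burkholder's inequality to the independent sums and Minkowski's inequality otherwise.

**Lemma 7.** *For deterministic $g$ with $\|g\|_{4,\epsilon_j}\le1$, there is a random variable $\mathcal M_j(g)$, linear in $g$, such that*
$$\|\mathcal M_j(g)\|_{L^q}\le C\nu_j\sqrt{\log(j+2)},\qquad|\eta_j(g)-\mathcal M_j(g)|\le C\nu_j\max_{1\le i\le j}\frac{V_i|e_i|}{\sqrt{v_i}}.$$

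*Proof.* Put $g^i=Q_{i+1}\cdots Q_jg$, and
$$\mathcal M_j(g)=\eta_0(g^0)+\sum_{i=1}^jM_i(g^i).$$
Then $\eta_j(g)-\mathcal M_j(g)=\sum_{i=1}^jN_i(g^i)$.

Lemma 3 gives $\|\nabla g^i\|_5\le CK_{ij}$, where $K_{ij}=t^{-1/2}e^{-ct}$ at $t=\epsilon_i+\dots+\epsilon_j$. For $i=j$ this is the hypothesis on $g$. Lemma 3 also gives $\|\eta_0(g^0)\|_{L^q}\le C\nu_0e^{-cj^{1-\beta}}\le C\nu_j$.

For $i\le j/2$ we have $t\ge cj^{1-\beta}$ and $\nu_i\le Cj^{\beta/2}\nu_j$. For $i>j/2$ we have $\epsilon_i\asymp\epsilon_j$ and $\nu_i\asymp\nu_j$. Consequently,
$$\sum_i\epsilon_i\nu_iK_{ij}\le C\nu_j,\qquad\sum_i\epsilon_i\nu_i^2K_{ij}^2\le C\nu_j^2\log(j+2).$$
The claims follow from (23), Burkholder's inequality, and $\sqrt{v_i}\le C\nu_i$. ∎

### C.2 Preliminary: the linear recursion

On each block, use (18) with $\varphi=\phi$, $s=\bar s_k$ and $s'_j=\bar s_j$. The functions $F=F_{\bar s_k,\epsilon}[f]$ and $\mathsf r_j$ are now deterministic. Let $d_j$ denote the average over chains of the martingale differences in (18). Thus
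$$d_j=\mathsf D\mathfrak m_j+\epsilon^{-1}M_j(F),\qquad\mathfrak m_j=\hat p_j-\mathbb E[\hat p_j\mid\mathcal F_{j-1}].$$
We have $\|\mathfrak m_j\|_{L^q}\le C(P^{-1}+\chi)^{1/2}$. Together with (23), this gives
$$\|\mathfrak m_j\|_{L^q}+\|d_j\|_{L^q}\le C\sqrt{v_j/\omega_j}.\tag{24}$$
Starting from zero, define at block endpoints
$$Y_l=(I+\ell A)Y_k+\sum_{j=k+1}^l\omega_jd_j.$$

**Lemma 8.** *We have $\|Y_k\|_{L^q}\le C\sqrt{v_k}$, and the conclusions of Theorem 1 hold along block endpoints with $Y_k$ in place of $s_k-\bar s_k$.*

*Proof.* **Moments.** Write $Y_k=\sum_{j\le k}\Phi_{jk}\omega_jd_j$. The matrices $\Phi_{jk}$ are deterministic, and (22) gives
$$\|\Phi_{jk}\|^2v_j\le Cv_k\exp\Big(-c\sum_{i=j}^k\omega_i\Big).$$
Burkholder's inequality and (24) give the moment bound. Moreover,
$$v_k^{-2}\sum_j\mathbb E|\Phi_{jk}\omega_jd_j|^4\le C\sum_{j\le k}\omega_j^2\exp\Big(-c\sum_{i=j}^k\omega_i\Big)\to0.\tag{25}$$

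**Conditional covariances.** Define
$$\begin{aligned}
\Psi_j(x,\xi)&=\phi(x,\xi)+\epsilon^{-1}\big[F(x-\epsilon_jB(\bar s_j,x,\xi))-F(x)\big],\\
\Gamma_j(y)&=\epsilon\operatorname{Cov}\big(\Psi_j(x,\xi)+\epsilon^{-1}F(x)\big),\qquad x=y+\sqrt{2\tau\epsilon_{j-1}}\,w,\\
\Gamma^c_j(x,x')&=\operatorname{Cov}_\xi\big(\Psi_j(x,\xi),\Psi_j(x',\xi)\big).
\end{aligned}$$
The points $x_j^p$ are independent given $\mathcal F_{j-1}$. The law of total covariance therefore yields
$$\mathbb E[d_jd_j^\top\mid\mathcal F_{j-1}]=\frac1{P^2\epsilon}\sum_p\Gamma_j(y_{j-1}^p)+\frac\chi{P^2}\sum_{p\ne p'}\mathbb E\big[\Gamma^c_j(x_j^p,x_j^{p'})\mid\mathcal F_{j-1}\big].$$

By Lemmas 2, 4 and 5, $\Gamma_j$ and $\Gamma_j^c$ are bounded in $\|\cdot\|_8$. They converge uniformly on bounded sets to limits $\Gamma$ and $\Gamma^c$, and $\Gamma$ is continuous. Let $\varpi$ and $\varpi^{(2)}$ be the invariant laws of one chain and of a pair at $(s_\star,\epsilon_\infty)$. We claim that
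$$R=\int\mathbb E_\xi\Gamma\big(x-\epsilon_\infty B(s_\star,x,\xi)\big)\,\varpi(dx),\qquad R^c=\varpi^{(2)}(\Gamma^c).$$

If $\beta>0$, then $\Gamma=2\tau\nabla F_\star\nabla F_\star^\top$, $\Psi_j\to\phi-\nabla F_\star B(s_\star,\cdot,\cdot)$, and $\varpi^{(2)}=\varpi\otimes\varpi$. This gives (7). If $\beta=0$, apply (18) to the stationary frozen chains. Its last two terms vanish, so $Z_n$ differs from the martingale sum by a term bounded in $L^2$. This proves the claim.

Now average over a block. By the moment bounds and Lemma 2, we may replace $\Gamma_j$ and $\Gamma_j^c$ by their limits. We may also replace $y_{j-1}^p$ by $x_{j-1}^p-\epsilon_\infty B(s_\star,x_{j-1}^p,\xi_{j-1}^p)$. Each replacement costs $o(1)$ in $L^1$. Removing the conditional expectation costs $O(n^{-1/2})$, and shifting the index costs $O(1/n)$. Lemma 6, followed by Lemma 4(c) or Lemma 5, gives
$$\sum_{j=k+1}^l\omega_j^2\,\mathbb E[d_jd_j^\top\mid\mathcal F_{j-1}]=\ell\Big[\frac{\omega_k}{P\epsilon_k}R+\chi\Big(1-\frac1P\Big)\omega_kR^c\Big]+o(\ell v_k)\tag{26}$$
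in $L^1$, uniformly in $P$. Letting $P\to\infty$ shows in particular that $R^c$ is positive semidefinite.

**The limit law.** The predictable quadratic variation $\mathcal C_k$ of the sum defining $Y_k$ obeys
$$\mathcal C_l=(I+\ell A)\mathcal C_k(I+\ell A)^\top+\text{left side of (26)}.$$
By (8) and $n/k=(\varkappa+o(1))\ell$, the matrix $C_k$ obeys this recursion with the right side of (26). Subtracting and using (22) gives $\mathbb E|\mathcal C_k-C_k|=o(v_k)$, uniformly in $P$.

We use the martingale central limit theorem (Hall & Heyde, 1980, Corollary 3.1). It states that the row sums of a martingale difference array are asymptotically $\mathcal N(0,C_\infty)$ if their predictable variation tends in probability to a constant $C_\infty$ and Lindeberg's condition holds. Here (25) implies Lindeberg's condition.

Any sequence of pairs $(k,P)$ with $k\to\infty$ has a subsequence along which $C_k/v_k$ converges. Applying the theorem along it proves the uniform statement.

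**Positivity.** Suppose $z^\top Rz=0$. If $\beta>0$, then $z^\top\nabla F_\star=0$, and (16) gives $z\cdot f=0$ a.e. If $\beta=0$, take $F=F_{s_\star,\epsilon}[f]$. Then $z\cdot[\epsilon\phi+F(x-\epsilon B)]$ is a.e. constant. By (13), $z\cdot F$ is constant, so again $z\cdot f=0$ a.e.

On a fixed closed ball inside $\{u_{i-1}<U<u_i\}$, the function $f$ is within $C\sigma^2$ of the $i$th column of $\mathsf D$. These columns span $\mathbb R^{m-1}$, so $z=0$ for small $\bar\sigma$. Thus $R$ is positive definite, and so is $\Sigma$. ∎

### C.3 Proof of Theorem 1

It remains to show that $e_j-Y_k=o(\sqrt{v_k})$ in probability for $j\in(k,l]$, uniformly in $P$.

For $j\in(k,l]$, put
$$g_j=\omega_j\epsilon^{-1}F,\qquad b_j=\omega_j\mathsf r_j+g_j-g_{j-1},\qquad\hat e_j=e_j+\eta_j(g_j).$$
We use these from the second block on, where $g_k$ is supplied by the preceding block. Lemma 4(b) controls both $\mathsf r_j$ and the change of $F$ between blocks. Since $\omega_j/\epsilon\le C\ell$, we get
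$$\|g_j\|_{4,\epsilon}\le C\ell,\qquad\sum_{j=k+1}^l\|b_j\|_{4,\epsilon}\le C\ell^2\log k.\tag{27}$$
If $\mathsf p(x)$ denotes the law of $J(x,\xi)$, then
$$\hat p_j-\bar p_j=\mathfrak m_j+\eta_{j-1}(H_{\epsilon_{j-1}}\mathsf p).\tag{28}$$

**Step 1: an event of high probability.** Apply (20) to the following sequences. Their $L^q$ bounds come from Lemmas 6–8, (24), and Burkholder's maximal inequality. The function $a$ is that of Lemma 4(c) at $(\bar s_k,\epsilon)$.

| Quantity | Scale |
|---|---|
| Errors in (19), averaged over chains, for $\varphi=\phi,\ a,\ \langle x\rangle^6$ | $k^{-\rho/6}$ |
| $V_j$ | $1$ |
| $\mathfrak m_j$ | $\sqrt{v_j/\omega_j}$ |
| $\max_{k<i\le l}\lvert\sum_{j=k+1}^i\omega_j\mathfrak m_j\rvert$ | $\sqrt{\ell v_k}$ |
| $Y_k$ | $\sqrt{v_k}$ |
| $\mathcal M_j(g)$ for $g=H_{\epsilon_j}\mathsf p,\ g_j,\ b_{j+1}$ | $\nu_j\sqrt{\log(j+2)}\,\lVert g\rVert_{4,\epsilon_j}$ |

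This defines an event $\Omega_\Lambda$ of probability at least $1-C\Lambda^{-q}$, on which we now work. Constants and $o(1)$ terms have deterministic bounds that may depend on $\Lambda$, but not on $P$. By Section B.3, $s_j-s_\star$ and $\bar s_j-s_\star$ are $o(1)$, so clipping eventually stops.

Define
$$\mathcal E_j=1+\max_{1\le i\le j}\frac{|e_i|}{i^\delta\sqrt{v_i}},\qquad\mathcal E_0=1.$$
For the functions in the last row of the table, Lemma 7 gives
$$|\eta_j(g)|\le C(j+1)^{2\delta}\nu_j\,\mathcal E_j\,\|g\|_{4,\epsilon_j}.\tag{29}$$
Call a quantity *negligible* if it is bounded by $o(1)\sqrt{v_k}\,\mathcal E_l$. Since $2\delta<\rho/6$, (21) shows that $k^{2\delta}\ell\nu_k\mathcal E_l\log k$ is negligible.

**Step 2: variation within a block.** On late blocks, (5) gives
$$e_j-e_{j-1}=\omega_j\mathsf D(\hat p_j-\bar p_j)+\omega_j^2\,O\big(|\hat p_j-\bar p_j|+|e_{j-1}|\big).\tag{30}$$
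By (28) and (29), the last term is $\omega_j$ times a negligible quantity. Summing (30), we find that $|e_j-e_k|$ is at most
$$Ck^\delta\sqrt{\ell v_k}+Ck^{2\delta}\ell\nu_k\mathcal E_l$$
plus a negligible quantity. Both displayed terms are negligible. So is $\hat e_k-e_k$, by (27) and (29). Therefore
$$\max_{k\le j\le l}|e_j-\hat e_k|\le o(1)\sqrt{v_k}\,\mathcal E_l.\tag{31}$$

**Step 3: linearization.** Average (18) over the chains, and subtract its expectation for the chain driven by $\bar s$, for which $\tilde y_j=\bar y_j$. This gives
$$\omega_j\mathsf D(\hat p_j-\bar p_j)=\omega_jd_j+\eta_{j-1}(g_j)-\eta_j(g_j)+N_j(g_j)+\omega_j\eta_{j-1}(\mathsf r_j).$$
By (30), up to $\omega_j$ times a negligible quantity,
$$\hat e_j-\hat e_{j-1}=\omega_jd_j+N_j(g_j)+\eta_{j-1}(b_j).$$
By (27) and (29), the block sum of the last term is $\ell$ times a negligible quantity.

Taylor's formula and Lemma 4(a) give
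$$N_j(g_j)=\omega_j\Big[\frac1P\sum_pa(x_j^p,\xi_j^p)\Big]e_j+O\big(\omega_jV_j|e_j|(|e_j|+\ell)\big).$$
By the first row of the table, the block average of $V_j$ is bounded. By the same row and Lemmas 4(c) and 1, the block average of the bracket is
$$\varpi_{s_k,\epsilon}(\mathbb E_\xi a)+o(1)=h'_\epsilon(\bar s_k)+o(1)=A+o(1).$$
Using (31) and $e_j=o(1)$, we conclude that
$$\Big|\hat e_l-(I+\ell A)\hat e_k-\sum_{j=k+1}^l\omega_jd_j\Big|\le o(1)\,\ell\big(|\hat e_k|+\sqrt{v_k}\,\mathcal E_l\big).$$
Put $z_k=|\hat e_k-Y_k|_A/\sqrt{v_k}$. By (22), on late blocks,
$$z_l\le(1-c\ell/2)z_k+o(1)\,\ell\big(|Y_k|/\sqrt{v_k}+\mathcal E_l\big).\tag{32}$$

**Step 4: $\mathcal E$ is bounded.** For each fixed $j$, (5), (28) and (29) give $\mathcal E_j\le C_j\mathcal E_{j-1}$, where the constant does not depend on $P$. So $\mathcal E_K$ and $z_K$ are bounded uniformly in $P$ at any fixed endpoint $K$.

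Iterating (32) from $K$ gives $z_k\le z_K+\varsigma_K(k^\delta+\mathcal E_k)$, where $\varsigma_K\to0$ as $K\to\infty$. Combine this with (31) and $|Y_k|\le Ck^\delta\sqrt{v_k}$. For large $K$ and all later endpoints $l$, we obtain
$$\mathcal E_l\le\mathcal E_K+C(1+z_K)+\tfrac12\mathcal E_l.$$
Hence $\sup_l\mathcal E_l\le C$ on $\Omega_\Lambda$.

**Step 5: conclusion.** Multiply (32) by $1_{\Omega_\Lambda}$ and take expectations. Since $\mathbb E|Y_k|\le C\sqrt{v_k}$, we get $\mathbb E[z_k1_{\Omega_\Lambda}]\to0$, uniformly in $P$.

By (31), and since $\Lambda$ is arbitrary, $\max_{k\le j\le l}|e_j-Y_k|/\sqrt{v_k}\to0$ in probability, uniformly in $P$. Within a block, $v_j/v_k\to1$ and $C_j-C_k=o(v_k)$. Lemma 8 completes the proof. ∎

### C.4 Proof of Corollary 1

By Theorem 1, it suffices to show that $\bar s_j-s_\star=o(j^{-\rho/2})$.

**Discretization bias.** Suppose $\beta>0$, and let $L$ be the Lipschitz constant of $\nabla_x\widetilde U$. Adding $L|x|^2/2$ to $\mathbb E_\xi\widetilde U$ or to $\mathbb E_\xi(\widetilde U-u_i)_+$ gives a convex function with gradient $O(\langle x\rangle)$. Its Laplacian is a positive measure. Integration by parts against a bump function shows that this measure gives mass $O(\langle x\rangle)$ to the unit ball around $x$.

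Up to a constant, $W_s$ is a linear combination of these expectations with bounded coefficients. Hence the density $\varpi=\varpi_{s,0}$ has Laplacian
$$\Delta\varpi=\big(\tau^{-2}|\nabla W_s|^2-\tau^{-1}\Delta W_s\big)\varpi,$$
a signed measure whose absolute moments are bounded uniformly on $S$. The heat equation then gives $|\varpi(H_tg-g)|\le Ct\|g\|_4$ for $t\le1$.

Integrate (14), with $g=f$, against $\varpi$. Using $H_\epsilon F-F=\tau\int_0^\epsilon H_t\Delta F\,dt$ and Lemma 4(a), we obtain
$$\varpi(\tau\Delta F+\tilde g)=O(\epsilon\log(1/\epsilon)).$$
Taylor's formula gives
$$\tilde g=-\nabla F\nabla W_s+f-h_\epsilon(s)+O\big(\epsilon\log(1/\epsilon)\langle x\rangle^6\big).$$
Since $\varpi(\tau\Delta F-\nabla F\nabla W_s)=0$, it follows that
$$\sup_S|h_\epsilon-h_0|\le C\epsilon\log(1/\epsilon).$$
The condition $\beta>\alpha/3$ means $\beta>\rho/2$. So in both cases of the corollary, $\sup_S|h_{\epsilon_l}-h_{\epsilon_\infty}|=o(k^{-\rho/2})$.

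**Tracking.** Put $\hat s_j=\bar s_j-s_\star+\bar\mu_j(g_j)$. Take expectations in (18) for the chain driven by $\bar s$, and use (5) and (27). On late blocks,
$$\hat s_l=\hat s_k+\ell h_{\epsilon_l}(\bar s_k)+O(\ell^2\log k)=\big(I+\ell A+o(\ell)\big)\hat s_k+\ell\,o(k^{-\rho/2}).$$
Inequality (22) also holds with $k^{-\rho}$ in place of $v_k$, so $\hat s_k=o(k^{-\rho/2})$. Finally, $\bar s_j-s_\star=\hat s_k+O(\ell)$ within the block, and $\ell=o(k^{-\rho/2})$. ∎
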